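# Constant-Factor Personalized Prediction With General Halfspaces And Dense Classifiers Under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized prediction answers a query with a simple classifier and a *reference class*, a sub-population that contains the query and on which the classifier is accurate. Huang and Juba obtained error $O(\mathrm{opt}^{1/4})$ for sparse linear classifiers and homogeneous halfspaces. They asked for smaller error, for general halfspaces, and for richer classifiers. We answer the three questions together for every log-concave marginal. Our algorithm returns a halfspace that contains the query and meets a prescribed coverage bound, along with a dense linear classifier or a small oblique decision tree. Its conditional error is at most $(e+\alpha)\,\mathrm{opt}+\epsilon$ for any fixed $\alpha>0$. The same method *properly* learns constant-size oblique trees, including intersections of halfspaces, to error $(1+\alpha)\,\mathrm{opt}+\epsilon$ under any marginal of bounded density relative to a log-concave one. The running time is polynomial in the dimension and quasi-polynomial in $1/\epsilon$. Under the Exponential Time Hypothesis, we prove that quasi-polynomial time is necessary for every constant factor in both problems.

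## 1 Introduction

A rule that a person can inspect is seldom accurate on a whole population, but it may be very accurate on a part of it. For a decision about one individual, it is then useful to find a large, simply described group that contains the individual, together with a simple rule that works on that group. Huang and Juba (2025b) formalized this task as personalized prediction.

The group and the rule serve as the explanation, so the learner must be *proper*: its output must come from the prescribed classes. This excludes boosting and polynomial regression, the usual routes to near-optimal error with adversarial labels. We develop a proper alternative.

### 1.1 Background

Huang and Juba (2025b) run projected gradient descent once for each member of a list of sparse classifiers. Their paper closes with three questions.

**Error:** Can $O(\mathrm{opt}^{1/4})$ be improved for a broad family of distributions, possibly under additional natural assumptions?

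**Coverage:** A homogeneous halfspace covers roughly half of the population. Is a multiplicative guarantee possible for general halfspaces, even under Gaussian marginals?

**Classifiers:** Can one go beyond sparse linear classifiers, which are few enough to enumerate?

### 1.2 Our Results

Write $\mathrm{QP}(d,\epsilon)=d^{O(1)}\exp(\log^{O(1)}(1/\epsilon))$, with exponents independent of $d$ and $\epsilon$.

**Personalized prediction:** For every log-concave marginal and fixed coverage $\mu$, we reach conditional error $(e+\alpha)\mathrm{opt}+\epsilon$ with polynomially many samples in time $\mathrm{QP}(d,\epsilon)$ (Theorem 4.1). The reference class is a general halfspace of mass at least $\mu$, with no slack in the coverage. The classifier is a dense halfspace or a constant-size tree of them.

**Proper learning:** We properly learn such trees to error $(1+\alpha)\mathrm{opt}+\epsilon$, even after a bounded reweighting of the log-concave marginal (Theorem 4.2). To our knowledge, no proper constant-factor learner with an $\epsilon$-independent exponent of $d$ was known even for intersections of two Gaussian halfspaces.

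**Hardness:** Under the randomized Exponential Time Hypothesis (ETH), any constant factor for either problem requires time $\exp(\log^{2-o(1)}(1/\epsilon))$ (Theorem 2.2).

**Organization:** Section 2 defines the problem and states the lower bound. Section 3 reduces the dimension, and Section 4 derives the two learners. Full proofs are in the appendices.

### 1.3 Technical overview

Given a subspace $V$, split each normal vector of the optimal solution into a part in $V$ and a residual. We look for a $V$ such that the projections of $x$ on the residuals are nearly independent of every simple event determined by $x_V$ and the label. The error must be small *relative to the probability of the event*, because the events that matter have probability about $\mathrm{opt}$. If independence fails, constant-degree moments give a short list of directions, one of which correlates with a residual. Branching over the lists produces a good $V$ of dimension $\mathrm{polylog}(1/\epsilon)$.

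Next we replace each residual projection by a constant shift of the threshold. Drawing the shifts from the law of these projections does not suffice, since moments give no relative control over rare regions of that law. We instead choose the shifts from nested conditional quantiles that follow the tree. Each error of the new tree is then charged to errors of the optimal tree on a box of constant probability. For the reference class, a size-biasing argument finds shifts that also keep the coverage and the query. This step costs the factor $e$.

### 1.4 Related Works

Huang and Juba (2025a) obtained $\tilde O(\sqrt{\mathrm{opt}})$ for the problem without a query, for homogeneous halfspaces and Gaussian marginals. That paper and Huang and Juba (2026) give cryptographic lower bounds for small additive error.

The closest work is by Diakonikolas, Kane and Ma (2026). They learn functions of halfspaces under log-concave marginals, also with partial labels, to error $(1+\alpha)\mathrm{opt}+\epsilon$ in time $\mathrm{QP}(d,\epsilon)$. Diakonikolas, Iakovidis, Kane and Ma (2026) improve the exponent for a Gaussian reference. Both learners use boosting and are improper. Lemma 3.3 is a variant of the former paper's discrepancy finder, which also combines moment tensors with isoperimetry. We prove it with the polynomials used by Liu and Li (2022). Growing a subspace from conditional moments appears in Diakonikolas, Iakovidis, Kane and Zarifis (2025), and guessing correlated directions appears in Diakonikolas, Ren and Zarifis (2024).

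On the proper side, Diakonikolas et al. (2021) and Tikhonov and Vasilyan (2026) average over missing Gaussian directions to obtain additive guarantees, with $d^{\mathrm{poly}(1/\epsilon)}$ samples. Our rounding is a multiplicative counterpart of that step. Zheng (2026) properly learns one halfspace to a constant factor in polynomial time under log-concave marginals. Under ETH, Theorem 2.2 shows that this extends neither to reference classes nor to reweighted marginals.

## 2 Preliminaries

### 2.1 Mathematical Notations

Throughout, $d\ge2$ and $\mathcal D$ is a distribution on $\mathbb R^d\times\{0,1\}$. Probabilities refer to $\mathcal D$ unless stated otherwise. We write $x_V$ for the projection of $x$ on a subspace $V$. A *box* is a product of intervals, possibly unbounded.

A halfspace is a set $h_t(w)=\{x:\langle w,x\rangle\ge t\}$. We include $\emptyset$ and $\mathbb R^d$, with normal $0$. It is *homogeneous* if $t=0$ and $w\neq 0$. A *$k$-tree* is a binary decision tree with labeled leaves and at most $k$ internal nodes, each testing a halfspace. Its *shape* is the underlying tree with its leaf labels. Linear classifiers are $1$-trees, and intersections of $k$ halfspaces are the $k$-trees of one particular shape.

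$\mathcal P$ denotes a distribution with a log-concave density. We call $\mathcal D$ *$\sigma$-smooth* with respect to $\mathcal P$ if $\Pr[x\in A]\le\mathcal P(A)/\sigma$ for all $A$. The learner may sample from $\mathcal P$. When $\sigma=1$, $\mathcal P$ is the marginal of $\mathcal D$, so no extra access is needed. Hyperplanes have probability zero, and we ignore them when computing probabilities.

We call $\mathcal P$ *$\xi$-normalized* if its covariance lies between $I$ and $2I$ and its mean has norm at most $\xi\le1$. Estimating the mean and covariance from polynomially many samples gives an affine map that achieves this with high probability. Halfspaces and trees are invariant under such maps. Upper bounds count real arithmetic operations.

### 2.2 Personalized Prediction And Computational Challenges

**Definition 2.1 (Personalized Prediction, after Huang and Juba).** Given samples from $\mathcal D$, a query $x_0$ and a coverage $\mu\in(0,1)$, a pair $(c,S)$ is *feasible* if $c$ is a $k$-tree and $S$ is a halfspace with $x_0\in S$ and $\Pr[x\in S]\ge\mu$. Its error is $\Pr[c(x)\ne y\mid x\in S]$, and $\mathrm{opt}$ is the infimum of the error over feasible pairs.

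*Table 1: upper bounds, omitting the additive $\epsilon$. The first three rows concern conditional error.*

| Source | Output | Marginal | Error | Time |
|---|---|---|---|---|
| Huang–Juba 2025a | homogeneous $S$, sparse $c$ | Gaussian | $\tilde O(\mathrm{opt}^{1/2})$ | poly |
| Huang–Juba 2025b | homogeneous $S$, sparse $c$ | well-behaved | $O(\mathrm{opt}^{1/4})$ | poly |
| **Theorem 4.1** | general $S$, $k$-tree $c$ | log-concave | $(e+\alpha)\mathrm{opt}$ | QP |
| Tikhonov–Vasilyan | function of $k$ halfspaces | Gaussian | $\mathrm{opt}$ | $d^{\mathrm{poly}(1/\epsilon)}$ |
| Diakonikolas–Kane–Ma | improper | log-concave | $(1+\alpha)\mathrm{opt}$ | QP |
| **Theorem 4.2** | $k$-tree | smooth | $(1+\alpha)\mathrm{opt}$ | QP |

Randomized ETH states that 3SAT with $N$ clauses has no randomized $2^{o(N)}$-time algorithm. It rules out polynomial time in our two rows.

**Theorem 2.2 (Hardness).** Assume randomized ETH, fix $C\ge1$ and $\gamma\in(0,1)$, and let $\mathcal P$ be the isotropic product Laplace distribution. No algorithm performs either task below with probability $2/3$.

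1. For marginal $\mathcal P$ and $x_0=0$, return in time $\mathrm{poly}(d)\exp(\log^{2-\gamma}(1/\epsilon))$ a halfspace of positive mass and an arbitrary classifier with conditional error at most $C\,\mathrm{opt}+\epsilon$. Here $\mathrm{opt}$ is taken only over homogeneous halfspaces and constant classifiers.
2. For $\sigma$-smooth $\mathcal D$, return in time $\mathrm{poly}(d)\exp(\log^{2-\gamma}(1/\sigma\epsilon))$ a linear classifier with error at most $C\,\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the best error of a linear classifier.

The proof (Appendix D) places a hard instance with $d$ variables at distance $O(\sqrt d)$ from the origin. The Laplace density drops only by a factor $e^{O(\sqrt d)}$ under the sparse shifts involved.

## 3 Learning Of Decoupling Subspaces

In this section $\mathcal P$ is normalized, $\mathcal D$ is $\sigma$-smooth, and $\beta\in(0,1/2)$. The parameters $K\ge2$ and $\tau\in(0,1)$ are constants. An event is *$V$-visible* if it has the form $\{y=b,\ x\in H_1\cap\dots\cap H_K\}$ for halfspaces $H_i$ with normals in $V$.

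**Definition 3.1 (Decoupling).** Given $v_1,\dots,v_K$, let $Z_j=\langle (v_j)_{V^\perp},x\rangle$, and let $\nu$ be the law of $Z=(Z_j)_j$ under $\mathcal P$. The subspace $V$ *$(\tau,\beta)$-decouples* the vectors if, for every $V$-visible $M$ and every box $Q$,
$$\big|\Pr[M,\ Z\in Q]-\nu(Q)\Pr[M]\big|\le\tau\Pr[M]+\beta .$$

### 3.1 Algorithm Overview

Let $\mathcal N(V,\beta)$ be the net of halfspaces from Lemma A.2. Define symmetric tensors $A_j(x)$ by
$$\frac{e^{\langle s,x\rangle}}{\mathbb E_{x'\sim\mathcal P}\,e^{\langle s,x'\rangle}}=\sum_{j\ge0}\frac{\langle A_j(x),s^{\otimes j}\rangle}{j!}.\tag{1}$$
For a standard Gaussian these are the Hermite tensors. Put $L=2+\ln(2/\sigma\beta)$. Appendix B fixes constants $m,\zeta$ and parameters $n_0,R=L^{O(1)}$.

**Algorithm 1: SubspaceList**$(x_0,K,\tau,\beta)$

1. Let $\mathcal L_0$ consist of one line through $0$ and $x_0$.
2. For $i=1,\dots,R$, draw fresh samples and form $\mathcal L_i$ as follows. For every $V\in\mathcal L_{i-1}$, every visible event $M$ built from $\mathcal N(V,\sigma\beta/4K)$, and every $u\in\mathrm{Directions}(M)$, include $V+\mathrm{span}(u)$.
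3. Return $\mathcal L_0\cup\dots\cup\mathcal L_R$.

**Algorithm 2: Directions**$(M)$

1. For $1\le j\le m$, compute a symmetric estimate $\hat T_j$ of $T_j=\mathbb E[A_j(x)\mid M]$ with Frobenius error at most $\zeta$.
2. Set $U=\mathbb R^d$. While $n=\dim U>n_0$, replace $U$ by the span of the top $\lceil n/2\rceil$ eigenvectors of the quadratic form $u\mapsto\sum_j\|\hat T_j|_U(u,\cdot)\|_F^2$ on $U$.
3. Return an orthonormal basis of $U$.

Here $T|_U$ restricts every argument of $T$ to $U$. If $M$ is too rare to estimate, the tensors may be arbitrary.

### 3.2 Performance Analysis

**Theorem 3.2.** Algorithm 1 uses $\mathrm{poly}(d/\sigma\beta)\log(1/\delta)$ samples and time $\mathrm{QP}(d,\sigma\beta)\log(1/\delta)$. It returns $\exp(L^{O(1)})$ subspaces of dimension $L^{O(1)}$, each containing $x_0$. With probability $1-\delta$ the following holds for all unit vectors $v_1,\dots,v_K$. Some listed $V$ $(\tau,\beta)$-decouples vectors
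$$\tilde v_j\in\{v_j,(v_j)_V\}\quad\text{with}\quad\|\tilde v_j-v_j\|\le\rho:=(\sigma\beta/5)^2 .$$

By (4) in Appendix A, replacing $v_j$ by $\tilde v_j$ changes any halfspace $h_t(v_j)$ on a set of probability at most $\beta$. The theorem follows by applying the next lemma whenever decoupling fails.

**Lemma 3.3 (Direction Finding).** There is $\kappa=\Omega(L^{-3m})$ with the following property. Suppose $\Pr[M]\ge\beta/2$ and the estimates in Algorithm 2 are accurate. Let $u_1,\dots,u_{K'}$, with $K'\le K$, be unit vectors. Suppose the probability that $(\langle u_j,x\rangle)_j$ lies in some box differs by more than $\tau$ between $\mathcal D(\cdot\mid M)$ and $\mathcal P$. Then $|\langle u,u_j\rangle|\ge\kappa$ for some $j$ and some returned $u$.

## 4 Application: Personalized Prediction

### 4.1 Algorithm And Performance Analysis

**Algorithm 3: Predict**$(x_0,k,\mu,\alpha,\epsilon)$

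1. Normalize the marginal. Run Algorithm 1 with $K=k+2$, a small constant $\tau$, and $\beta$ a small constant multiple of $\epsilon$.
2. For each listed $V$, enumerate all pairs $(c,S)$ built from $\mathcal N(V,\beta)$ with $x_0\in S$.
3. On a fresh sample, estimate every $\Pr[x\in S]$ and $\Pr[x\in S,\,c(x)\ne y]$ within $\beta$.
4. Among pairs with estimated mass at least $\mu+\beta$, return one with least estimated conditional error, and predict $c(x_0)$.

**Theorem 4.1 (Personalized Prediction).** Fix $k\ge0$ and $\mu,\alpha\in(0,1)$. Let $\mathcal D$ have any log-concave marginal and arbitrary labels, and let $x_0$ be any query. Algorithm 3 uses $\mathrm{poly}(d/\epsilon)\log(1/\delta)$ samples and time $\mathrm{QP}(d,\epsilon)\log(1/\delta)$. With probability $1-\delta$ it returns a feasible pair with
$$\Pr[c(x)\ne y\mid x\in S]\le(e+\alpha)\,\mathrm{opt}+\epsilon .$$
If the marginal is centered, the coverage constraint can be replaced by homogeneity of $S$, in both the benchmark and the output. The bound is then $5\,\mathrm{opt}+\epsilon$, and $(2+\alpha)\mathrm{opt}+\epsilon$ for symmetric marginals.

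Omitting the query gives the same bounds for conditional classification. One can also compete with an explicit list of classifiers closed under negation, such as a list of sparse ones. To do so, run the case $k=0$ on the labels $\mathbf 1\{c(x)\neq y\}$ for each $c$ in the list.

**Theorem 4.2 (Proper Learning).** Fix $\alpha\in(0,1)$ and a tree shape. Let $\mathcal D$ be $\sigma$-smooth with respect to a log-concave $\mathcal P$, and let $\mathrm{opt}$ be the best error of a tree of that shape. With $\mathrm{poly}(d/\sigma\epsilon)\log(1/\delta)$ samples and time $\mathrm{QP}(d,\sigma\epsilon)\log(1/\delta)$, one can find with probability $1-\delta$ a tree of the same shape with error at most $(1+\alpha)\mathrm{opt}+\epsilon$.

Both theorems are proved in Appendix C. They rest on the following lemma, which moves a tree into $V$.

**Lemma 4.3 (Quantile Rounding).** Let $V$ $(\tau,\beta)$-decouple $K\ge k+1$ vectors that include the normals of a $k$-tree $c$. Let $H$ be a halfspace with normal in $V$, let $Q$ be a box with $\nu(Q)=p>0$, and let $B\ge2$ be an integer with $\tau\le pB^{-k-1}$. Then some tree $c'$ of the same shape, with normals in $V$, satisfies
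$$p\,(1-1/B)^{k+1}\Pr[x\in H,\ c'(x)\ne y]\le\Pr[x\in H,\ Z\in Q,\ c(x)\ne y]+(k+1)B^k\beta .$$

To preserve coverage we need one more estimate. Its main error term is proportional to the length of the residual, so a proportionally small shift of the threshold can cancel it.

**Lemma 4.4 (Coverage).** Let $\sigma=1$. For each $\gamma>0$ there are $\tau_\gamma,C_\gamma>0$ with the following property. Suppose $V$ $(\tau,\beta)$-decouples a family containing the unit vector $v$, where $\tau\le\tau_\gamma$ and $r=\|v_{V^\perp}\|>0$. Put $X=\langle v_V,x\rangle-t$ and $Y=\langle v_{V^\perp},x\rangle$, and let $Y'$ be a copy of $Y$ independent of $X$. Then
$$\Pr[X+Y\ge0]\le\Pr[X+Y'\ge0]+\gamma r+C_\gamma\beta .$$

## 5 Limitations And Future Directions

Our upper bounds use log-concavity and do not cover the whole well-behaved family of Huang and Juba. As in their work, the guarantee concerns the reference class and does not certify the label of the query itself.

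The exponents depend on $k,\mu,\alpha$ through a compactness argument, and the algorithms are not practical as stated. The right power of $\log(1/\epsilon)$ remains to be determined; Theorem 2.2 shows that it is at least $2$.

We do not know whether the factor $e$ is optimal. The lower bound uses exponential tails, so it does not exclude a polynomial-time version of Theorem 4.1 for Gaussian marginals.

## A Log-Concave Distributions

The following facts are usually stated for isotropic distributions. They pass to normalized ones through an affine map of bounded distortion.

**Fact A.1.** There are universal $C_0,c_0>0$ such that the following hold for normalized $\mathcal P$.

1. For unit $u$, $\langle u,x\rangle$ has a log-concave density bounded by $1$, and $\mathcal P(|\langle u,x\rangle|>t)\le C_0e^{-c_0t}$ (Lovász and Vempala, 2007). The projection on a plane has density at most $C_0e^{-c_0\|z\|}$ (Klivans, Long and Tang, 2009).
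2. Let a real variable $Y$ have log-concave density $f$ and distribution function $G$. Then $G$ is log-concave and $\Pr[Y\ge\mathbb EY]\ge1/e$ (Lovász and Vempala, 2007). Also $f\ge c_0\min(G,1-G)/\sqrt{\operatorname{Var}Y}$ (Bobkov, 1999).
3. If $\dim U=n$, then $\operatorname{Var}g(x_U)\le C_0\log(2n)\,\mathbb E\|\nabla g(x_U)\|^2$ for smooth $g$ (Klartag, 2023).
4. A polynomial $g$ of degree $j$ satisfies $\|g\|_{L^q(\mathcal P)}\le(C_0q)^j\|g\|_{L^2(\mathcal P)}$ for $q\ge2$ (Carbery and Wright, 2001).

Let $u$ be a unit vector and $\|u-u'\|\le\rho\le1$. On $h_t(u)\triangle h_t(u')$, either $|\langle u,x\rangle-t|\le\sqrt\rho$ or $|\langle u-u',x\rangle|>\sqrt\rho$. The density bound and Markov's inequality for the second moment give
$$\mathcal P\big(h_t(u)\triangle h_t(u')\big)\le2\sqrt\rho+3\rho\le5\sqrt\rho.\tag{4}$$

**Lemma A.2 (Nets).** Let $x_0\in V$ and $\dim V=n\geq1$. One can construct a family $\mathcal N(V,\beta)$ of $(n/\beta)^{O(n)}$ halfspaces with normals in $V$ with the following property. Every halfspace $H$ with normal in $V$ has some $H'\in\mathcal N(V,\beta)$ with $\mathcal P(H\triangle H')\le\beta$. Moreover, $H'$ contains $x_0$ if $H$ does, and is homogeneous if $H$ is.

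*Proof.* Include $\emptyset$ and $\mathbb R^d$. Otherwise let $H=h_t(u)$ with $u$ a unit vector. Choose a multiple $t_0=O(\log(1/\beta))$ of $\beta/4$ with $C_0e^{-c_0t_0}\le\beta/4$. Round $t$ down to $\{-\infty\}\cup(\frac\beta4\mathbb Z\cap[-t_0,t_0])$, at a cost of at most $\beta/4$.

Take an orthonormal basis of $V$ in which $x_0$ is a nonnegative multiple of the first vector. Round the coordinates of $u$ up to multiples of $(\beta/10)^2/\sqrt n$. By (4) this costs at most $\beta/2$. Neither rounding removes $x_0$ or changes a zero threshold. ∎

## B Analysis Of Algorithm 1

We first record a qualitative form of moment matching. Kane, Klivans and Meka (2013) give quantitative results of this type.

**Lemma B.1.** For all $K,\tau$ there is $m$ with the following property. Let $W$ be a random vector with at most $K$ coordinates, each obeying the density and tail bounds of Fact A.1(1). If all mixed moments of $W'$ of degree at most $m$ are within $1/m$ of those of $W$, then their probabilities of any box differ by at most $\tau$.

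*Proof.* Otherwise take counterexamples $(W_m,W_m')$ of a common dimension with $m\to\infty$. Their second moments are bounded, so along a subsequence they converge weakly to some $W$ and $W'$. Every fixed even moment is eventually bounded, so all moments converge, and $W$ and $W'$ have the same moments. Since $W$ has an exponential moment, they have the same law.

The coordinates of $W$ have no atoms, so its joint distribution function is continuous. Both sequences of distribution functions therefore converge to it uniformly. Box probabilities then converge uniformly too, a contradiction. ∎

**Proof of Lemma 3.3.** Take $m$ from Lemma B.1. Constants $C_m$ depend only on $m$ and may change between lines. Comparing coefficients in (1) gives four properties.

- (a) $A_0=1$, and $\mathbb E_{\mathcal P}A_j=0$ for $j\ge1$.
- (b) $\partial_i\langle A_j,T\rangle=j\langle A_{j-1},T_{(i)}\rangle$ for symmetric $T$ with slices $T_{(i)}$.
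- (c) $A_j|_U$ is the tensor that (1) defines for the marginal of $\mathcal P$ on $U$.
- (d) $\prod_{i\le j}\langle a_i,x\rangle=\sum_{J\subseteq[j]}A_{|J|}(x)\big((a_i)_{i\in J}\big)\,\mathbb E_{\mathcal P}\prod_{i\notin J}\langle a_i,x\rangle$.

*A large tensor value.* By Lemma B.1, some mixed moment of $(\langle u_i,x\rangle)_i$ of degree at most $m$ differs by more than $1/m$ between the two distributions. Take the expectation of (d) given $M$. The term $J=\emptyset$ is the moment under $\mathcal P$, and the other coefficients are at most $C_m$. Hence, for a constant $\zeta=\zeta(m)\le1$, some $1\le j\le m$ and some indices satisfy
$$|T_j(u_{i_1},\dots,u_{i_j})|\ge3\zeta.\tag{5}$$

*A norm bound.* Let $\dim U=n$, and let $T$ be a symmetric tensor on $U$. Properties (a)–(c) and Fact A.1(3) give, by induction on $j$,
$$\mathbb E_{\mathcal P}\langle A_j,T\rangle^2\le(j!)^2(C_0\log 2n)^j\|T\|_F^2 .$$
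The law of $x$ given $M$ has density at most $2/\sigma\beta\le e^L$ relative to $\mathcal P$. So $\mathbb E[|g|\mid M]\le e\|g\|_{L^L(\mathcal P)}$ for every $g$. Apply this to $g=\langle A_j,T\rangle$, use Fact A.1(4), and maximize over $\|T\|_F=1$. After adding the estimation error we get, for every $U$,
$$\Big(\sum_{j\le m}\|\hat T_j|_U\|_F^2\Big)^{1/2}\le\Lambda(n):=C_m(L\log 2n)^m .$$

*Halving.* The form in Algorithm 2 has trace at most $\Lambda(n)^2$, so each discarded eigenvalue is at most $2\Lambda(n)^2/n$. Take arguments in $U$ of norm at most one and project them on the new subspace one at a time. The value of $\hat T_j$ changes by at most
$$m\Lambda(n)\sqrt{2/n}\le C_mL^mn^{-1/3}.$$
The dimension falls geometrically, so the total change over all iterations is at most $C_mL^mn_0^{-1/3}$. This is at most $\zeta$ for a suitable $n_0=O(L^{3m})$.

For the final $U$ it follows that
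$$|T_j(u_{i_1},\dots,u_{i_j})|\le2\zeta+\Lambda(n_0)\|(u_{i_1})_U\| .$$
By (5), some basis vector of $U$ has inner product with $u_{i_1}$ of magnitude at least $\kappa:=\zeta/(\Lambda(n_0)\sqrt{n_0})=\Omega(L^{-3m})$. ∎

**Proof of Theorem 3.2.** Set $R=K\lceil2\kappa^{-2}\ln(1/\rho)\rceil$. Every listed subspace has dimension at most $R+1$ and has $\exp(L^{O(1)})$ successors. This gives the list size and the running time.

Each entry of $T_j$ is a fixed polynomial in $O(1)$ moments of $\mathcal P$ and $\mathcal D(\cdot\mid M)$. If $\Pr[M]\ge\beta/2$, the monomials involved have second moments $L^{O(1)}$. Median-of-means estimation therefore succeeds with probability $1-\delta'$ from $\mathrm{poly}(d/\sigma\beta)\log(1/\delta')$ samples. The events of each round are fixed before its sample is drawn, and there are $\exp(L^{O(1)})$ in total. By a union bound, all estimates for events of probability at least $\beta/2$ are accurate with probability $1-\delta$. Assume this.

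Fix $v_1,\dots,v_K$ and $V\in\mathcal L_{i-1}$. Call $j$ *active* if $\|(v_j)_{V^\perp}\|>\rho$. Put $\tilde v_j=v_j$ for active $j$, and $\tilde v_j=(v_j)_V$ otherwise. Inactive coordinates of $Z$ then vanish identically.

Suppose decoupling fails for some $M$ and $Q$. Round the halfspaces of $M$ to the net, obtaining $M'$ with $\Pr[M\triangle M']\le\beta/4$. Then
$$\big|\Pr[M',Z\in Q]-\nu(Q)\Pr[M']\big|>\tau\Pr[M']+\beta/2 .$$
The left side is at most $\Pr[M']$, so $\Pr[M']>\beta/2$. Lemma 3.3 applies to the active residuals, scaled to unit length. It gives an active $j$ and a returned $u$ with $|\langle u,(v_j)_{V^\perp}\rangle|\ge\kappa\|(v_j)_{V^\perp}\|$.

Pass to $V+\mathrm{span}(u)\in\mathcal L_i$. The squared residual of $v_j$ is multiplied by at most $1-\kappa^2$, and no residual grows. An index becomes inactive after being chosen $R/K$ times, and decoupling is trivial when no index is active. So the process reaches a decoupling subspace within $R$ steps. ∎

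## C Analysis Of Algorithm 3

**Proof of Lemma 4.3.** Let node $j$ of $c$ test $\langle v_j,x\rangle\ge t_j$. We build a random tree $c'$ whose node $j$ tests $\langle(v_j)_V,x\rangle+\theta_j\ge t_j$. We work down from the root, which receives the box $Q$.

If $v_j\in V$, set $\theta_j=0$ and pass the node's box to both children. Otherwise $Z_j$ has no atoms. Cut the node's box along coordinate $j$, at points $q_1<\dots<q_{B-1}$, into $B$ pieces of equal $\nu$-mass. Choose $i\in[B-1]$ uniformly and set $\theta_j=q_i$. The child for a passed test receives the piece just above $q_i$. The other child receives the piece just below $q_i$.

Fix a leaf $\ell$ whose path involves $h\le k$ random choices. Each of the $(B-1)^h$ equally likely sequences $\omega$ of these choices gives $\ell$ a box $Q_\omega\subseteq Q$ of mass $pB^{-h}$. These boxes are disjoint, because at the first difference two sequences select different pieces of one box. The sequence also determines the visible event
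$$M_\omega=\{x\in H,\ x\text{ reaches }\ell\text{ in }c',\ y\ne\mathrm{label}(\ell)\}.$$

Suppose $M_\omega$ holds and $Z\in Q_\omega$. On the path to $\ell$, we have $Z_j\ge\theta_j$ at each passed test and $Z_j\le\theta_j$ at each failed test. Since $\langle v_j,x\rangle=\langle(v_j)_V,x\rangle+Z_j$, the point also reaches $\ell$ in $c$. By decoupling,
$$\begin{aligned}
&\Pr[x\in H,\ Z\in Q,\ x\text{ reaches }\ell\text{ in }c,\ y\ne\mathrm{label}(\ell)]\\
&\qquad\ge\sum_\omega\Pr[M_\omega,\ Z\in Q_\omega]
\ge\sum_\omega\big((pB^{-h}-\tau)\Pr[M_\omega]-\beta\big)\\
&\qquad\ge p(1-1/B)^{h+1}\,\mathbb E_\omega\Pr[M_\omega]-B^k\beta .
\end{aligned}$$
Summing over the at most $k+1$ leaves proves the claim in expectation over $c'$, and hence for some $c'$. ∎

**Proof of Theorem 4.2.** Normalize $\mathcal P$. Choose $B$ with $(1-1/B)^{-k-1}\le1+\alpha$, and run Algorithm 1 with $K=k+2$ and $\tau=B^{-k-1}$. Take a tree with unit normals and error at most $\mathrm{opt}+\beta$.

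Apply Theorem 3.2 to its normals, padded to $K$ vectors, and then Lemma 4.3 with $H=\mathbb R^d$ and $Q=\mathbb R^K$. This gives a tree with normals in a listed $V$ and error at most $(1+\alpha)\mathrm{opt}+O(\beta)$. Rounding to $\mathcal N(V,\sigma\beta)$ adds at most $k\beta$. Return the best of all net trees of this shape on a fresh sample, and take $\beta$ to be a small constant multiple of $\epsilon$. ∎

**Proof of Lemma 4.4.** For $\lambda\ge1$, the variable $X$ lies in any interval of length $\lambda r$ with probability at most $2\lambda r$. This is trivial if $r\ge1/2$, and otherwise $X$ has density at most $2$. We bound $\Pr[X+Y\ge0]-\Pr[X+Y'\ge0]$ on three ranges of $X$, using integers $N_1,N_2$.

*Range $X<-N_1r$.* Let $P$ be a plane containing $v$ and $v_{V^\perp}$. If $X+Y\ge0$, then $Y>N_1r$. So $\|x_P\|>N_1$ and $0\le\langle v,x\rangle-t\le Y\le r\|x_P\|$. Within $i<\|x_P\|\le i+1$ this region has area at most $2r(i+1)^2$. By Fact A.1(1), the range contributes at most $2C_0r\sum_{i\ge N_1}(i+1)^2e^{-c_0i}$.

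*Range $X\ge N_1r$.* The contribution is at most $\Pr[X\ge N_1r,\ Y'<-X]\le2C_0r\sum_{i\ge N_1}e^{-c_0i}$.

Choose $N_1=N_1(\gamma)$ so that these two contributions total at most $\gamma r/2$.

*Middle range.* Split $[-N_1r,N_1r)$ into $2N_1N_2$ intervals $I=[a,a+r/N_2)$. The events $\{X\in I,\,y=b\}$ are visible, and $Y$ has density at most $1/r$. Therefore
$$\begin{aligned}\Pr[X\in I,\ X+Y\ge0]&\le\Pr[X\in I,\ Y\ge-a-r/N_2]\\
&\le\Pr[X\in I]\big(\Pr[Y\ge-a]+1/N_2+\tau\big)+2\beta\\
&\le\Pr[X\in I,\ X+Y'\ge0]+(1/N_2+\tau)\Pr[X\in I]+2\beta.\end{aligned}$$
This range contributes at most $4N_1r(1/N_2+\tau)+4N_1N_2\beta$. Take $N_2\ge16N_1/\gamma$ and $\tau_\gamma=1/N_2$. ∎

**Proof of Theorem 4.1.** Here $O(\cdot)$ hides dependence on $k,\mu,\alpha$. Choose an integer $B\ge12/\mu$ with
$$(1-1/B)^{k+1}\Big(\frac1e-\frac3{B\mu}\Big)\ge\frac1{e+\alpha}.\tag{6}$$
Put $c_\mu=\frac{c_0}2\min(\mu/2,1-\mu)$, $\gamma=\min(1,c_\mu)/B$ and $\tau=\min(\tau_\gamma,B^{-k-2})$. Make the marginal $(1/B)$-normalized, and take $\beta$ small in terms of these constants.

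Take a feasible pair $(c,h_t(v))$ with unit normals, mass $\mu^*\ge\mu$, and joint error $\eta=\Pr[x\in h_t(v),\,c(x)\ne y]\le\mu^*(\mathrm{opt}+\beta)$. Theorem 3.2 gives a subspace $V\ni x_0$. Replace the normals by their perturbed versions, keeping the names $c$ and $v$. Now $S=h_t(v)$ has mass at least $\mu^*-\beta$, and the joint error is at most $\eta+O(\beta)$. The query remains in $S$, since $\langle v_V,x_0\rangle=\langle v,x_0\rangle$.

We claim that some pair $(c',S')$ with normals in $V$ satisfies
$$x_0\in S',\qquad\Pr[x\in S']\ge\mu-O(\beta),\qquad\Pr[c'(x)\ne y\mid x\in S']\le(e+\alpha)\mathrm{opt}+O(\beta).\tag{7}$$
If $v\in V$, this follows from Lemma 4.3 with $H=S'=S$ and $Q=\mathbb R^K$. Otherwise $v$ is a unit vector, and we define $r,X,Y$ as in Lemma 4.4.

*Step 1: size biasing.* Let $F(z)=\Pr[X+z\ge0]$ and $\bar\mu=\mathbb EF(Y)$. The function $F$ is nondecreasing and log-concave; if $v_V=0$, it is the indicator of a half-line. Lemma 4.4 gives
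$$\bar\mu\ge\mu^*-\gamma r-O(\beta)\ge\mu^*-2/B\ge\mu/2.\tag{8}$$
Let $Y^*$ have the log-concave density $Ff_Y/\bar\mu$, where $f_Y$ is the density of $Y$, and put $\bar z=\mathbb EY^*$. Since $F$ is nondecreasing, $\bar z\ge\mathbb EY\ge-r/B$. Jensen's inequality, first for $\log F$ and then for $s\log s$, gives
$$\log F(\bar z)\ge\mathbb E\log F(Y^*)=\frac{\mathbb E[F(Y)\log F(Y)]}{\bar\mu}\ge\log\bar\mu .$$
Fact A.1(2), applied to $Y^*$, gives
$$\mathbb E[F(Y)\mathbf 1\{Y\ge\bar z\}]\ge\bar\mu/e.\tag{9}$$

*Step 2: admissible shifts.* Let $z_0=\bar z+r/B\ge0$. We show that $F(z_0)\ge\mu-O(\beta)$. If $F(z_0)<\mu$, then $F$ takes values in $[\mu/2,\mu)$ on $[\bar z,z_0]$, so $v_V\ne0$. As $\operatorname{Var}X\le2$, Fact A.1(2) gives $F'\ge c_\mu$ on this interval. Hence $F(z_0)\ge\bar\mu+c_\mu r/B\ge\mu-O(\beta)$ by (8).

Thus, for every $z\ge z_0$, the halfspace $\{X+z\ge0\}$ has mass at least $\mu-O(\beta)$. It contains $x_0$ because $z\geq0$.

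*Step 3: averaging.* Let $-\infty=q_0<q_1<\dots<q_B=\infty$ split the law of $Y$ into equal parts. Put $\mathcal I=\{i\in[B-1]:q_i\ge z_0\}$ and $S_i=\{X+q_i\ge0\}$. By monotonicity of $F$, (9) and (8),
$$\frac1B\sum_{i\in\mathcal I}\Pr[x\in S_i]\ge\mathbb E\big[F(Y)\mathbf 1\{z_0\le Y\le q_{B-1}\}\big]\ge\frac{\bar\mu}e-\frac2B\ge\mu^*\Big(\frac1e-\frac3{B\mu}\Big).\tag{10}$$

For $i\in\mathcal I$, apply Lemma 4.3 with $H=S_i$ and the box $\{q_i\le Y<q_{i+1}\}$, which has mass $1/B$. Call the resulting tree $c_i$. The events $\{x\in S_i,\ q_i\le Y<q_{i+1}\}$ are disjoint and each implies $x\in S$. So
$$\frac{(1-1/B)^{k+1}}B\sum_{i\in\mathcal I}\Pr[x\in S_i,\ c_i(x)\ne y]\le\eta+O(\beta).$$
Divide by (10) and use (6). Some $(c_i,S_i)$ has conditional error at most the ratio of the two sums, and this pair satisfies (7).

*Step 4: selection.* If $S'$ has mass below $\mu+3\beta$, lower its threshold until it has that mass. Then round all halfspaces to $\mathcal N(V,\beta)$. The resulting reference class contains $x_0$ and has mass at least $\mu+2\beta$, and the conditional error grows by $O(\beta)$.

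There are $\exp(L^{O(1)})$ candidates, so polynomially many samples make all estimates accurate, by Hoeffding's inequality. Our pair passes the mass test, and every pair that passes is feasible. Conditional errors of passing pairs are estimated within $O(\beta)$. Taking $\beta$ to be a small multiple of $\epsilon$ proves the main claim.

*Homogeneous classes.* For a centered marginal, normalize by a linear map, enumerate only homogeneous $S$, and omit the mass test. Now $t=0$. Apply Lemma 4.3 with $H=h_0(v_V)\ni x_0$ and the box $\{\langle v_{V^\perp},x\rangle\ge0\}$. This box has mass $p\ge1/e$, and $p\geq1/2$ for symmetric marginals. Together, the two events imply $x\in S$.

So some $c'$ has joint error on $H$ at most $p^{-1}(1-1/B)^{-k-1}\eta+O(\beta)$. If $v_V=0$, replace $H=\mathbb R^d$ by any homogeneous halfspace with normal in $V$ that contains $x_0$. This cannot increase the joint error.

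Homogeneous halfspaces have mass in $[1/e,1-1/e]$, and exactly $1/2$ under symmetry. As $B$ grows, the bound on the ratio of conditional errors tends to $e(e-1)<5$, or to $2$ under symmetry. Rounding to the net and estimation proceed as in Step 4. ∎

## D Proof Of Theorem 2.2

The first step combines the set-cover gadget of Lund and Yannakakis (1994) with the encoding of Höffgen, Simon and Van Horn (1995). Diakonikolas, Kane and Manurangsi (2019) prove related ETH bounds for distribution-free learning with a margin.

A *projection game* is a bipartite graph with a map $\pi_{uv}:[q]\to[q]$ on each edge. A labeling $\ell$ satisfies an edge if $\pi_{uv}(\ell(u))=\ell(v)$. We use the following theorem of Moshkovitz and Raz (2010). For each constant $\delta>0$, 3SAT of size $N$ reduces in polynomial time to a projection game of size $N^{1+o(1)}$ with constant $q$. Satisfiable formulas give fully satisfiable games. For unsatisfiable formulas, no labeling satisfies more than a $\delta$ fraction of the edges.

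**Step 1: sparse inequalities.** Put $A=4C+3$ and take $\delta<1/(16A^2)$. Let $\lambda=2^{-q}/(8A)$ and $\eta=\lambda/q$. Use one coordinate, with basis vector $\mathbf e_{u,i}$, for each vertex $u$ and label $i$. Thus $d\le N^{1+o(1)}$. Draw a vector $a$ as follows.

- With probability $\lambda$, choose a uniform edge, endpoint $u$ and label $i$, and set $a=\mathbf e_{u,i}$.
- Otherwise choose a uniform edge $(u,v)$ and a uniform $J\subseteq[q]$, and set $a=-\sum_{i:\pi_{uv}(i)\in J}\mathbf e_{u,i}-\sum_{j\notin J}\mathbf e_{v,j}$.

Always $\|a\|_1\le2q$. Define $\mathrm{val}(w)=\Pr_a[\langle w,a\rangle\ge0]$, which is computable in polynomial time.

Suppose the formula is satisfiable. Let $z$ equal $2q$ on the coordinates of a satisfying labeling and $-1$ elsewhere. A vector of the second kind involves exactly one labeled coordinate, so $\langle z,a\rangle\le-1$. A vector of the first kind has $\langle z,a\rangle=-1$ except with probability $1/q$. Hence $\Pr[\langle z,a\rangle>-1]\le\eta$.

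Suppose the formula is unsatisfiable. We show that $\mathrm{val}(w)\ge A\eta$ for all $w$. Assume not, and let $W_u=\{i:w_{u,i}\ge0\}$. Vectors of the first kind show that $|W_u|+|W_v|$ has mean below $2A$ over edges, so it is at most $4A$ on at least half of them.

If a quarter of all edges met this bound and had $\pi_{uv}(W_u)\cap W_v\ne\emptyset$, random labels from the lists would satisfy a $1/(16A^2)>\delta$ fraction in expectation. So at least a quarter of the edges have $\pi_{uv}(W_u)\cap W_v=\emptyset$. On such an edge, the choice $J=W_v$ involves only negative coordinates of $w$, and $\langle w,a\rangle\ge0$. Hence $\mathrm{val}(w)\ge(1-\lambda)2^{-q}/4\ge A\eta$, a contradiction.

It therefore suffices to find, for satisfiable formulas, a vector $w$ with $\mathrm{val}(w)<A\eta$.

**Step 2: embedding in the tails.** The density of $\mathcal P$ is proportional to $e^{-\sqrt2\|x\|_1}$. Let $s=2q\sqrt{d/\eta}$, and let $\mathcal P'$ be the law of $x+sa$, with $x\sim\mathcal P$ independent of $a$. Then
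$$\frac{d\mathcal P'}{d\mathcal P}\le e^{2\sqrt2qs}=:\frac1\sigma,\qquad\log\frac1\sigma=O(\sqrt d).$$
The ratio is an explicit sum of polynomially many terms, so the distributions below can be sampled efficiently to any required precision.

A shift with $\langle w,a\rangle\ge0$ cannot move a point out of $h_t(w)$. Therefore, for all $w$ and $t$,
$$\mathcal P'(h_t(w))\ge\mathrm{val}(w)\,\mathcal P(h_t(w)),\tag{11}$$
and likewise for open halfspaces. In the satisfiable case, $\langle z,x\rangle$ has variance at most $4q^2d$ under $\mathcal P$. Chebyshev's inequality gives
$$\mathcal P'(h_0(z))\le\eta+4q^2d/s^2=2\eta.\tag{12}$$

**Part 1.** Draw $x\sim\mathcal P$ and set $y=1$ with probability $\frac\sigma2\frac{d\mathcal P'}{d\mathcal P}(x)\le\frac12$. The constant $0$ is the best prediction at every point. By (11), every classifier has conditional error at least $\sigma\,\mathrm{val}(w)/2$ on $h_t(w)$. In the satisfiable case, (12) gives $\mathrm{opt}\le2\sigma\eta$. With $\epsilon=\sigma\eta$, the returned normal $w$ has $\mathrm{val}(w)\le(4C+2)\eta<A\eta$.

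**Part 2.** Draw $x'\sim\mathcal P'$ and output $(x',0)$ or $(-x',1)$ with equal probability. This distribution is $\sigma$-smooth. By (11) and the symmetry of $\mathcal P$, the classifier that predicts $1$ on $h_t(w)$ has error at least $\mathrm{val}(w)/2$. In the satisfiable case, (12) gives $\mathrm{opt}\le2\eta$. With $\epsilon=\sigma\eta$, again $\mathrm{val}(w)\le(4C+2)\eta<A\eta$.

In both parts, computing $\mathrm{val}(w)$ decides satisfiability with probability at least $2/3$. The total time is at most $\exp(O(d^{1-\gamma/2}))\,\mathrm{poly}(N)=2^{o(N)}$, contradicting randomized ETH. ∎
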